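\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}

\title{A short proof of convergence for transformation modes of
variation of density functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of densities can be summarized by transforming it to a Hilbert
space, computing modes of variation there and transforming back. Petersen
and M\"uller (2016) proved that a fixed number of these modes is estimated
at the rate $n^{-1/2}$, plus the rate of density estimation if the
densities are not observed, and that consistency persists for some
increasing number of modes. We give a short proof under the same
assumptions. Before the inverse transformation is applied, every mode,
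true or estimated, is a weighted average of bounded curves, with weights
whose mean size does not depend on the index of the mode. A single
nonrandom Lipschitz constant for the inverse map therefore serves all
modes. Convergence of the mean, covariance and eigenfunction estimates in
the uniform norm is not needed, and consistency is obtained for all modes
simultaneously. A short proof of the companion theorem on the fraction of
variance explained is also included.
\end{abstract}

\noindent\textit{AMS subject classifications.} Primary 62G05; secondary
62G20, 62H25.\\
\textit{Key words and phrases.} Functional principal components, loadings,
rate of convergence, random densities.

\section{Introduction}

In studies of incomes, mortality or brain connectivity, each unit of
observation often contributes an entire probability density. A basic
summary of such a sample is given by its modes of variation, the curves
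traced out by moving from the mean along a principal direction. Since a
density must remain nonnegative, this movement cannot in general follow a
straight line.

Functional principal component analysis (FPCA) was applied to the
densities themselves in \cite{KU}, and versions based on compositional
geometry were developed in \cite{Del,Hron}. Petersen and M\"uller
\cite{PM} treated a general class of transformations $\psi$ into $L^2$,
which contains the log hazard and log quantile density maps. Their main
result, Theorem~1 of \cite{PM}, gives rates of convergence for the modes
of variation after they have been mapped back by $\psi^{-1}$.

The difficulty is that $\psi^{-1}$ is Lipschitz in $L^2$ only with a
constant that depends on uniform norms. In \cite{PM}, this constant is
controlled by deriving uniform rates for the mean and covariance estimates
(Lemma~3 there) and transferring them to the eigenfunction estimates
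(Corollary~1 there), with supporting proofs in a supplement. The resulting
bounds deteriorate with the index of the mode. An increasing number of
modes then requires a second argument, with three growth conditions.

In this paper, we remove these steps. A mode involves an eigenfunction
$\rho$ only through the product $\sqrt{\tau}\rho$, where $\tau$ is the
eigenvalue. If $X$ is the transformed process and $\xi$ its standardized
score in the direction $\rho$, then
\begin{equation}\label{eq:idea}
 \sqrt{\tau}\,\rho(t)=E\{\xi X(t)\},\qquad E\xi^2=1 .
\end{equation}
Thus $\sqrt\tau\rho$ inherits any uniform bound on the paths of $X$,
however small $\tau$ is. The identity holds for every distribution of
bounded curves, \emph{including the empirical one}. All true and estimated
modes therefore lie in one bounded set, and what remains is an elementary
calculation in $L^2$.

The ingredients are classical. Identity \eqref{eq:idea} is the description
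of principal component loadings as covariances, going back to \cite{Hot}.
Its sample version is the duality relation used to compute eigenfunctions
in \cite{BHK,KU}, and the bound it yields also follows from Mercer's
theorem. The $L^2$ calculation is the perturbation argument of \cite{DK},
in the form of Lemma~4.3 of \cite{Bosq}; we reproduce it in full. Lemma~2
of \cite{PM} bounds the population eigenfunctions by a multiple of
$\tau^{-1}$. Our contribution is to observe that the sharper order
$\tau^{-1/2}$, applied to the sample as well, makes uniform convergence
theory and growth conditions unnecessary.

Related convergence results have since been obtained for log-densities
\cite{QDZ} and for Lorenz curves \cite{AB,BG}. In \cite{AB}, each fixed
mode is shown to converge in the uniform norm, and this convergence is
then pulled back. A short derivation of uniform rates for eigenfunctions
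is given in Proposition~1 of the recent preprint \cite{HW}; see also
\cite{LH}. It could replace part of the original proof, but it starts from
the uniform error of the covariance estimate, and its constants involve
inverse eigenvalues and spacings. The uniform bounds used here involve
neither.

Sections~\ref{sec:prelim} and~\ref{sec:transf} recall the setting and
assumptions of \cite{PM}. The theorems are stated in
Section~\ref{sec:theory} and discussed in Section~\ref{sec:disc}. The
Appendix contains the proofs, which use no result from \cite{PM}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Density modeling}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $L^2$ inner
product and norm, in one or two variables, and $\|\cdot\|_\infty$ for the
uniform norm. Let $\cG$ consist of the strictly positive continuous
densities on $[0,1]$, and let $d$ be a metric on densities, such as the
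$L^2$ or Wasserstein metric. The random densities $f_1,\dots,f_n$ are
i.i.d.\ with values in a class $\cF\subset\cG$. All assumptions carry the
labels they have in \cite{PM}.
\begin{itemize}
\item[(A1)] The members of $\cF$ are continuously differentiable and, for
some $M>1$, they all satisfy
$\max(\|f\|_\infty,\|1/f\|_\infty,\|f'\|_\infty)\le M$.
\end{itemize}

\subsection{Density estimation}

When $f_i$ is unobserved, it is replaced by an estimate $\check f_i$
computed from $N_i=N_i(n)$ observations that are conditionally i.i.d.\
with density $f_i$. Let $\check f$ denote the estimate based on $N$
observations from a fixed density $f$.
\begin{itemize}
\item[(D1)] The estimate $\check f$ is a density, and
$\sup_{f\in\cF}E\|\check f-f\|_2^2=O(b_N^2)$, where $b_N\to0$.
\item[(D2)] There are $R>0$ and $a_N\to0$ with
$\sup_{f\in\cF}P(\|\check f-f\|_\infty>Ra_N)\to0$.
\item[(S1)] There is $m=m(n)\to\infty$ with $m\le\min_iN_i$ such that, for
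sample sizes $N(n)\ge m$,
\[
 n\sup_{f\in\cF}P(\|\check f-f\|_\infty>Ra_m)\to0 .
\]
\end{itemize}
The rate $b_N$ is understood to be nonincreasing, so that $b_m$ is a valid
rate for every sample size $N_i\ge m$. Otherwise, $b_m$ is to be read as
$\sup_{N\ge m}b_N$.

\section{Transformation approach}\label{sec:transf}

Let $\cT$ be a compact interval of length $|\cT|$. The transformation
$\psi$ takes members of $\cG$ to continuous functions on $\cT$, and the
inverse transformation $\psi^{-1}$ takes continuous functions to
densities. The curves $X_i=\psi(f_i)$ have mean $\nu$ and covariance
function $H$. We use the same symbol for a covariance function and its
integral operator. The eigenvalues and orthonormal eigenfunctions of $H$
are $\tau_1\ge\tau_2\ge\cdots$ and $\rho_1,\rho_2,\dots$, and the $k$th
transformation mode of variation is
\[
 g_k(\cdot,\alpha,\psi)=\psi^{-1}(\nu+\alpha\sqrt{\tau_k}\rho_k),
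 \qquad \alpha\in\mathbb R .
\]

Write $(x\otimes x)(s,t)=x(s)x(t)$. With $\widehat X_i=\psi(\check f_i)$,
the estimates are
\[
 \hat\nu=\frac1n\sum_{i=1}^n\widehat X_i,\qquad
 \widehat H=\frac1n\sum_{i=1}^n\widehat X_i\otimes\widehat X_i
            -\hat\nu\otimes\hat\nu,\qquad
 \hat g_k(\cdot,\alpha,\psi)
   =\psi^{-1}(\hat\nu+\alpha\sqrt{\hat\tau_k}\hat\rho_k),
\]
where $(\hat\tau_k,\hat\rho_k)$ are the ordered eigenpairs of
$\widehat H$, with $\hat\tau_k=0$ beyond its rank. These definitions
presuppose continuous density estimates. If some $\check f_i$ has a zero,
the estimated modes may be defined arbitrarily. A tilde in place of a hat
indicates the fully observed case, in which $X_i$ replaces $\widehat X_i$.

The representation of $f_i$ by $K$ components is
$f_{i,K}=\psi^{-1}(X_{i,K})$, where
\[
 X_{i,K}=\nu+\sum_{k=1}^K\eta_{ik}\rho_k,\qquad
 \eta_{ik}=\langle X_i-\nu,\rho_k\rangle .
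\]
Substituting $\tilde\nu$ and $\tilde\rho_k$ gives $\tilde\eta_{ik}$,
$\widetilde X_{i,K}$ and $\tilde f_{i,K}$. Let $f_\oplus$ be the Fr\'echet
mean, which minimizes $E\,d(f_1,g)^2$ over $g\in\cF$, and let
$\tilde f_\oplus$ be an estimate of it. The total and explained variances
and their estimates are
\begin{align*}
 V_\infty&=E\,d(f_1,f_\oplus)^2, &
 V_K&=V_\infty-E\,d(f_1,f_{1,K})^2,\\
 \tilde V_\infty&=\frac1n\sum_{i=1}^nd(f_i,\tilde f_\oplus)^2, &
 \tilde V_K&=\tilde V_\infty-\frac1n\sum_{i=1}^nd(f_i,\tilde f_{i,K})^2 .
\end{align*}
Whenever fractions of variance are considered, it is understood that
$0<V_\infty<\infty$. The number of components needed to explain a fraction
$p\in(0,1)$ and its estimate are
\begin{equation}\label{eq:Kstar}
 K^*=\min\{K:V_K/V_\infty>p\},\qquad
 \tilde K^*=\min\{K:\tilde V_K/\tilde V_\infty>p\}.
\end{equation}

The conditions on the transformation are as follows.
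\begin{itemize}
\item[(T0)] For each $D$ there is a constant $C_0(D)$ with the following
property. If $f,g\in\cG$, $f$ is differentiable, and $f$, $1/f$, $f'$, $g$
and $1/g$ have uniform norm at most $D$, then
\[
 \|\psi(f)-\psi(g)\|_q\le C_0(D)\|f-g\|_q,\qquad q=2,\infty .
\]
\item[(T1)] For each $D$ there is a constant $C_1(D)$ with the following
property. If $f\in\cG$ is differentiable and $f$, $1/f$ and $f'$ have
uniform norm at most $D$, then $\psi(f)$ is differentiable and
$\max(\|\psi(f)\|_\infty,\|\psi(f)'\|_\infty)\le C_1(D)$.
\item[(T2)] There are positive functions $C_2$ and $C_3$, increasing in
each argument, such that
\[
 d\bigl(\psi^{-1}(X),\psi^{-1}(Y)\bigr)\le
 C_2(\|X\|_\infty,\|X'\|_\infty)\,C_3(\|X-Y\|_\infty)\,\|X-Y\|_2
\]
whenever $X$ has a bounded derivative and $Y$ is continuous.
\item[(T3)] As $K\to\infty$, $V_K\to V_\infty$ and $E\,d(f_1,f_{1,K})^4$
remains bounded.
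\end{itemize}

\section{Theoretical results}\label{sec:theory}

For individual modes to be identified, we adopt the usual conventions of
FPCA. Signs are chosen so that $\langle\tilde\rho_k,\rho_k\rangle\ge0$ and
$\langle\hat\rho_k,\rho_k\rangle\ge0$, and the spacings
\[
 \delta_k=\min_{1\le j\le k}(\tau_j-\tau_{j+1})
\]
are positive. Both conventions are implicit in \cite{PM}, where
$\|\hat\rho_k-\rho_k\|_2$ is bounded by a multiple of $\delta_k^{-1}$.
Section~\ref{ss:degenerate} shows how the proof of
Theorem~\ref{thm:modes} also covers repeated and vanishing eigenvalues.

For $\alpha_0>0$, the error of the $k$th estimated mode is
\[
 \hat e_k=\sup_{|\alpha|\le\alpha_0}
 d\bigl(g_k(\cdot,\alpha,\psi),\hat g_k(\cdot,\alpha,\psi)\bigr),
\]
and $\tilde e_k$ is defined in the same way from $\tilde g_k$.

\begin{theorem}\label{thm:modes}
Let $K$ and $\alpha_0>0$ be fixed.
\begin{itemize}
\item[\textup{(i)}] If \textup{(A1)}, \textup{(T1)} and \textup{(T2)}
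hold, then
\[
 \max_{1\le k\le K}\tilde e_k=O_p(n^{-1/2}),\qquad
 \sup_{k\ge1}\tilde e_k=o_p(1).
\]
\item[\textup{(ii)}] If \textup{(T0)}, \textup{(D1)}, \textup{(D2)} and
\textup{(S1)} hold as well, then
\[
 \max_{1\le k\le K}\hat e_k=O_p(n^{-1/2}+b_m),\qquad
 \sup_{k\ge1}\hat e_k=o_p(1).
\]
\end{itemize}
\end{theorem}

This contains all four assertions of Theorem~1 of \cite{PM}. The two rates
are the same. The two consistency statements, which are made there for
$k\le K(n)$ and \emph{some} sequence $K(n)\to\infty$, hold for
\emph{every} sequence.

The theorem follows from one inequality. Set
$\varepsilon=\|\hat\nu-\nu\|_2+\|\widehat H-H\|_2$. We show that there is
a nonrandom $L$ such that, with probability tending to one,
\begin{equation}\label{eq:master}
 \hat e_k\le L\left[\varepsilon+\alpha_0\min\left\{
 \frac{4\sqrt{\tau_k}}{\delta_k}\,\varepsilon,\
 \sqrt{2\tau_k+\varepsilon}\right\}\right]
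 \qquad\text{for all }k\ge1 .
\end{equation}
For fully observed densities, the corresponding inequality always holds.

Rates that are uniform over all modes can be read off from
\eqref{eq:master}. For example, if $\tau_k=ce^{-\theta k}$, then
$\delta_k=(1-e^{-\theta})\tau_k$. Using the first term of the minimum when
$\tau_k\ge\varepsilon$ and the second otherwise, we find that the minimum
is at most a constant multiple of $\sqrt\varepsilon$. In the fully
observed case $\varepsilon=O_p(n^{-1/2})$ by \eqref{eq:eps}, so that
\[
 \sup_{k\ge1}\tilde e_k=O_p(n^{-1/4}).
\]
In \cite{PM}, this rate is obtained for $k\le(4\theta)^{-1}\log n$,
assuming in addition that the eigenfunctions are uniformly bounded and
that $C_2$ has an exponential form.

The same tools give a short proof of Theorem~2 of \cite{PM}, on the choice
of the number of components.

\begin{theorem}\label{thm:fve}
Suppose that \textup{(A1)} and \textup{(T1)--(T3)} hold and that
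$d(f_\oplus,\tilde f_\oplus)=o_p(1)$. Then one can choose $p=p_n\uparrow1$
in \eqref{eq:Kstar} so that
\[
 \max_{1\le K\le K^*}\left|\frac{V_K}{V_\infty}
 -\frac{\tilde V_K}{\tilde V_\infty}\right|=o_p(1)
 \qquad\text{and}\qquad P(K^*\ne\tilde K^*)\to0 .
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

Condition (T2) asks for closeness in $L^2$ but only for boundedness in the
uniform norm, and the modes inherit boundedness directly from the data.
Accordingly, (D2) and (S1) serve only to keep all density estimates
between two positive constants with probability tending to one. For an
estimator that has this property by construction, (D1) and $m\to\infty$
suffice. The fourth moment condition in (T3) is not used.

Consistency over all modes does not mean that eigenfunctions of high order
are estimated well. It reflects the fact that both the true and the
estimated modes of high order are close to $\psi^{-1}(\nu)$. The rates
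that \eqref{eq:master} gives for the supremum over $k$ are not claimed to
be optimal.

\appendix
\section*{Appendix: Details on theoretical results}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proofs of the theorems}

From spectral theory we need only the eigenfunction expansion and the
min--max principle. The latter states that the $k$th largest eigenvalue of
a compact nonnegative self-adjoint operator $G$ is the minimum, over
subspaces $S$ of dimension at most $k-1$, of
$\sup\{\langle G\phi,\phi\rangle:\phi\perp S,\ \|\phi\|_2=1\}$. The norm
of an integral operator is at most the $L^2$ norm of its kernel, so this
gives Weyl's inequality,
\begin{equation}\label{eq:weyl}
 |\hat\tau_k-\tau_k|\le\|\widehat H-H\|_2\le\varepsilon,\qquad k\ge1 .
\end{equation}

\begin{lemma}\label{lem:bound}
Let $Z$ be a random continuous function on $\cT$ with
$\|Z\|_\infty\le B$. Let $\mu$ be its mean and $(\tau,\rho)$ an eigenpair
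of its covariance operator, with $\|\rho\|_2=1$. Then $\mu$ and
$\sqrt\tau\rho$ are continuous and bounded in absolute value by $B$. If
$Z$ is also differentiable with $\|Z'\|_\infty\le B$, then $\mu$ and
$\sqrt\tau\rho$ are differentiable, with derivatives bounded in absolute
value by $B$.
\end{lemma}

\begin{proof}
Both functions have the form $t\mapsto E\{\xi Z(t)\}$ with $E|\xi|\le1$.
For $\mu$, take $\xi=1$. For $\sqrt\tau\rho$, take $\xi=0$ if $\tau=0$,
and otherwise $\xi=\tau^{-1/2}\langle Z-\mu,\rho\rangle$. Then $E\xi^2=1$,
and the eigenvalue equation reads
\[
 \tau\rho(t)=\int_{\cT}\operatorname{Cov}\{Z(s),Z(t)\}\rho(s)\,ds
 =\sqrt\tau\,E\{\xi Z(t)\}.
\]
Any function of this form is bounded by $B$, and it is continuous by
dominated convergence. If $\|Z'\|_\infty\le B$, the difference quotients
of $Z$ are bounded by $B$. Dominated convergence then gives the derivative
$E\{\xi Z'(t)\}$, which is again bounded by $B$.
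\end{proof}

\begin{lemma}\label{lem:perturb}
For every $k$, $\|\hat\rho_k-\rho_k\|_2\le3\varepsilon/\delta_k$ and
\[
 \bigl\|\sqrt{\hat\tau_k}\hat\rho_k-\sqrt{\tau_k}\rho_k\bigr\|_2\le
 \min\left\{\frac{4\sqrt{\tau_k}}{\delta_k}\,\varepsilon,\
 \sqrt{2\tau_k+\varepsilon}\right\}.
\]
\end{lemma}

\begin{proof}
Let $c=\langle\hat\rho_k,\rho_k\rangle\in[0,1]$. Zero and all other
eigenvalues of $H$ are at distance at least $\delta_k$ from $\tau_k$.
Expanding $\hat\rho_k$ in an eigenbasis of $H$ and using \eqref{eq:weyl},
\[
 \delta_k\sqrt{1-c^2}\le\|H\hat\rho_k-\tau_k\hat\rho_k\|_2
 =\|(H-\widehat H)\hat\rho_k+(\hat\tau_k-\tau_k)\hat\rho_k\|_2
 \le2\varepsilon .
\]
Hence $\|\hat\rho_k-\rho_k\|_2^2=2(1-c)\le2(1-c^2)
\le8\varepsilon^2/\delta_k^2$. The norm in the second assertion is
therefore at most
\[
 \bigl|\sqrt{\hat\tau_k}-\sqrt{\tau_k}\bigr|
 +\sqrt{\tau_k}\|\hat\rho_k-\rho_k\|_2
 \le\frac{\varepsilon}{\sqrt{\tau_k}}
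   +\frac{3\sqrt{\tau_k}}{\delta_k}\,\varepsilon
 \le\frac{4\sqrt{\tau_k}}{\delta_k}\,\varepsilon ,
\]
because $\delta_k\le\tau_k$. Since $c\ge0$, its square is also at most
$\hat\tau_k+\tau_k\le2\tau_k+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modes}]
\emph{Step 1: the curves.} By (A1) and (T1), $X_i$ and $X_i'$ are bounded
by $C_1(M)$. We claim that there are a constant $B\ge C_1(M)$ and events
$\Omega_n$ with $P(\Omega_n)\to1$ on which
\begin{equation}\label{eq:curves}
 \max_{i\le n}\|\widehat X_i\|_\infty\le B,\qquad
 \Delta^2:=\frac1n\sum_{i=1}^n\|\widehat X_i-X_i\|_2^2=O_p(b_m^2).
\end{equation}
In part (i), we set $\widehat X_i=X_i$ and $b_m=0$, and the claim holds on
the whole sample space. In part (ii), let
$\Omega_n=\{\max_i\|\check f_i-f_i\|_\infty\le1/(2M)\}$. Eventually
$Ra_m\le1/(2M)$, so a union bound and (S1), applied with the least
favorable of the sample sizes $N_i$, give $P(\Omega_n)\to1$. On $\Omega_n$
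we have $1/(2M)\le\check f_i\le2M$, so (T0) applies with $D=2M$. Its
uniform bound gives the first part of \eqref{eq:curves} with
$B=C_1(M)+C_0(2M)$. Its $L^2$ bound, (D1) and Markov's inequality give the
second. From now on we work on $\Omega_n$ and treat both parts together.

\emph{Step 2: the moments.} An average of $n$ i.i.d.\ elements $W_i$ of
$L^2$ has mean squared error at most $E\|W_1\|_2^2/n$. The averages of
$X_i$ and of $X_i\otimes X_i$ are thus within $O_p(n^{-1/2})$ of their
expectations. With $\beta=B|\cT|^{1/2}$,
\[
 \|x\otimes x-y\otimes y\|_2\le2\beta\|x-y\|_2
 \qquad\text{if }\|x\|_2,\|y\|_2\le\beta .
\]
Replacing $X_i$ by $\widehat X_i$ therefore moves the two averages by at
most $\Delta$ and $2\beta\Delta$. Applying the same inequality to
$\hat\nu\otimes\hat\nu-\nu\otimes\nu$, we obtain
\begin{equation}\label{eq:eps}
 \varepsilon=O_p(n^{-1/2}+b_m).
\end{equation}

\emph{Step 3: the modes.} Apply Lemma~\ref{lem:bound} to $Z=X_1$. Apply it
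again, with the data held fixed, to a curve $Z$ drawn uniformly from
$\widehat X_1,\dots,\widehat X_n$, whose mean and covariance are exactly
$\hat\nu$ and $\widehat H$. For all $k$ and $|\alpha|\le\alpha_0$, the
functions
\[
 Y=\nu+\alpha\sqrt{\tau_k}\rho_k,\qquad
 \widehat Y=\hat\nu+\alpha\sqrt{\hat\tau_k}\hat\rho_k
\]
are then differentiable and continuous, respectively, and $Y$, $Y'$ and
$\widehat Y$ are bounded by $A=(1+\alpha_0)B$. By (T2),
\[
 d\bigl(\psi^{-1}(Y),\psi^{-1}(\widehat Y)\bigr)\le L\|Y-\widehat Y\|_2,
 \qquad L=C_2(A,A)\,C_3(2A),
\]
and Lemma~\ref{lem:perturb} yields \eqref{eq:master}.

The first term of the minimum in \eqref{eq:master}, together with
\eqref{eq:eps}, gives the rates for fixed $K$. For any $J$, using the
first term for $k\le J$ and the second for $k>J$,
\[
 \sup_{k\ge1}\hat e_k\le L\left[\varepsilon
 +4\alpha_0\varepsilon\max_{k\le J}\frac{\sqrt{\tau_k}}{\delta_k}
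 +\alpha_0\sqrt{2\tau_J+\varepsilon}\right]
 =L\alpha_0\sqrt{2\tau_J}+o_p(1).
\]
Since $\tau_J\to0$ as $J\to\infty$, the left side is $o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fve}]
Write $R_K=V_K/V_\infty$ and $\tilde R_K=\tilde V_K/\tilde V_\infty$, and
keep the notation of the preceding proof for the fully observed case. We
first show that $\tilde R_K\to R_K$ in probability for fixed $K$.

By \eqref{eq:weyl} and \eqref{eq:eps}, $\tilde\tau_K\ge\tau_K/2$ with
probability tending to one. On this event, Lemma~\ref{lem:bound} bounds
$\rho_k$, $\rho_k'$ and $\tilde\rho_k$ by $B\sqrt{2/\tau_K}$ for $k\le K$.
As $|\eta_{ik}|,|\tilde\eta_{ik}|\le2\beta$, the functions $X_{i,K}$,
$X_{i,K}'$ and $\widetilde X_{i,K}$ have a common nonrandom bound.
Moreover,
\[
 |\tilde\eta_{ik}-\eta_{ik}|\le\|\tilde\nu-\nu\|_2
 +2\beta\|\tilde\rho_k-\rho_k\|_2 ,
\]
so Lemma~\ref{lem:perturb} gives
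$\max_i\|\widetilde X_{i,K}-X_{i,K}\|_2=O(\varepsilon)$. Thus
$\max_id(f_{i,K},\tilde f_{i,K})=o_p(1)$ by (T2). By Minkowski's
inequality, replacing $\tilde f_{i,K}$ by $f_{i,K}$ changes
$(\tilde V_\infty-\tilde V_K)^{1/2}$ by at most this maximum. Likewise,
replacing $\tilde f_\oplus$ by $f_\oplus$ changes $\tilde V_\infty^{1/2}$
by at most $d(f_\oplus,\tilde f_\oplus)$. The resulting i.i.d.\ averages
have finite means, because $V_\infty<\infty$ and
$d(f_{1,K},\psi^{-1}(\nu))$ is bounded by (T2). The law of large numbers
now gives $\tilde R_K\to R_K$ in probability.

A diagonal argument completes the proof. Choose $0<q_1<q_2<\cdots$ tending
to $1$, outside the countable set $\{R_K:K\ge1\}$. By (T3),
$K_j=\min\{K:R_K>q_j\}$ is finite. The numbers
\[
 s_j=\tfrac12\min\bigl\{q_{j+1}-q_j,\ |R_1-q_j|,\dots,|R_{K_j}-q_j|\bigr\}
\]
are positive and tend to zero. Choose $n_1<n_2<\cdots$ such that
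\[
 P\Bigl(\max_{K\le K_j}|\tilde R_K-R_K|<s_j\Bigr)\ge1-1/j
 \qquad\text{for }n\ge n_j .
\]
For $n_j\le n<n_{j+1}$, let $p_n$ increase within $[q_j,q_j+s_j)$, so that
$p_n\uparrow1$. We have $R_K\le q_j-2s_j$ for $K<K_j$ and
$R_{K_j}\ge q_j+2s_j$. Hence $K^*=K_j$, and on the displayed event
$\tilde K^*=K_j$ as well. Both assertions follow.
\end{proof}

\subsection{Repeated and vanishing eigenvalues}\label{ss:degenerate}

The spacings enter the proof of Theorem~\ref{thm:modes} only through
Lemma~\ref{lem:perturb}. The theorem holds for an arbitrary spectrum with
the following two adjustments.

If $\tau_k>0$ is repeated, the distribution of $X_1$ determines only its
eigenspace. The sign convention is then replaced by taking $\rho_k$ to be
a unit vector of this eigenspace nearest to $\hat\rho_k$. With this
choice, $c\ge0$ and $\hat\rho_k-c\rho_k$ is orthogonal to the eigenspace.
The proof of Lemma~\ref{lem:perturb} is unchanged if $\delta_k$ is read as
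the distance from $\tau_k$ to $\{0\}\cup\{\tau_j:\tau_j\ne\tau_k\}$, which
is positive. Lemma~\ref{lem:bound} already covers every unit
eigenfunction.

If $\tau_k=0$, then almost surely all $X_i-\nu$ lie in the range $S$ of
$H$, whose dimension is less than $k$. For a unit vector $\phi\perp S$,
the quantity $\langle\widehat H\phi,\phi\rangle$ is therefore the
empirical variance of $\langle\widehat X_i-X_i,\phi\rangle$, which is at
most $\Delta^2$. By the min--max principle, $\sqrt{\hat\tau_k}\le\Delta$.
Thus \eqref{eq:master} holds for such $k$ with the first term of the
minimum replaced by $\Delta=O_p(b_m)$, and the conclusions follow as
before.

\end{document}
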